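# The Cost of Non-Intersecting Hyperplanes in Two Layer Perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequential learning lets the hyperplanes of the hidden units intersect inside the input hypercube, whereas regular partitions forbid this. We ask how many hidden units this freedom can save when a function is prescribed on all $2^n$ patterns and the regular partition may use arbitrary real weights. We prove that every network with $h$ hidden units and integer input weights bounded by $W$ can be replaced by a regular partition with $O(n\log 2W)^{h-1}$ units. Conversely, for large $n$ the conjunction of $h$ majorities, which has $h$ sequential units with weights 0 and 1, requires at least $(n/(h\log n)^{10})^{h-1}$ units in any regular partition. The worst case cost is therefore $n^{(1+o(1))(h-1)}$ whenever $h$ and $\log W$ are $n^{o(1)}$. For unrestricted weights and the same range of $h$, the exponent is determined within a factor of two.

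## 1 Introduction

Marchand, Golea and Ruján [1] showed that a layer of hidden units can be grown by repeatedly cutting off patterns of a single class. Their procedure extends the *regular partitions* of Ruján and Marchand [2], in which no two hyperplanes meet inside the hypercube. The extension gives up some attractive properties. A regular partition with $t$ units has at most $t+1$ internal representations and needs only output weights $0,\pm1$. A sequential network may have many more internal representations, and the output weights given in [1] grow exponentially. Can the sequential learning theorem be improved so as to deliver a regular partition, and at what price in hidden units?

Sequential networks have since been studied under the name of threshold, or linear, decision lists. Anthony [3] analysed their generalization, including the case of parallel hyperplanes. Exponential lower bounds were proved by Turán and Vatan [4] and by Chattopadhyay, Mahajan, Mande and Saurabh [5], and hierarchies in the number of class alternations by Podolskii and Prior [6]. None of these lower bounds exploits the absence of intersections.

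Two standard arguments do bear on our question. Slicing the cube by parallel hyperplanes simulates $h$ units at a cost that is a power of $nW$, hence exponential in $n$ for general weights even when $h=2$. In the other direction, the factorization norm method of communication complexity [7] gives a lower bound of order $n^{h-1}$ for fixed $h$, if one applies it to comparisons of numbers with $\Theta(n)$ bits. For weights bounded by $W$, however, that norm is at most $O(\log nW)^h$. The method is thus limited to powers of $\log n$ for weights of polynomial size, which are the only ones that polynomially many steps of the Perceptron rule can produce.

Our results go beyond both arguments. First, slightly tilted hyperplanes replace $W$ by $\log W$ in the simulation. Any fixed number of hidden units, with any weights, can then be made regular at polynomial cost. Second, the factor $n$ per unit is necessary, up to logarithms for fixed $h$, already for weights 0 and 1.

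The simulation builds on the decomposition of a threshold function into exact threshold functions, due to Hofmeister [8] and to Hansen and Podolskii [9]. What we add is that the pieces can be placed on non-intersecting hyperplanes and then refined. The lower bound combines a counting argument on random grids with a lemma which reduces any regular partition to a chain. That lemma borrows random restrictions [10], the splitting of a weight vector into a head and a regular tail [11], and the heavy path decomposition of a tree [12].

## 2 The simulation theorem

We write patterns as vertices $x\in\{0,1\}^n$ of the closed cube $[0,1]^n$. Passing to $\pm1$ inputs changes only the biases. All logarithms written $\log$ are binary.

A *plane* is the zero set of an affine function $F$ that vanishes at no vertex. Its two *sides* are the parts of the cube where $F>0$ and where $F<0$. A *regular partition* is a family of planes, no two of which have a common point in the cube. Planes that miss the cube are discarded.

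Each new plane splits exactly one of the regions formed by the previous ones. Hence $t$ planes make $t+1$ convex *cells*. The cells are the nodes of a tree whose edges are the planes, and the two sides of a plane correspond to the two components left by deleting its edge. The planes that meet a face of the cube form a regular partition of that face.

A regular partition *realizes* a Boolean function $f$ if $f$ is constant on the vertices of every cell. Let $R(f)$ be the least number of planes in such a partition.

**Theorem 1. Let $f$ be any Boolean function of $h\ge2$ threshold units whose input weights are integers of absolute value at most $W\ge1$. Then**

$$R(f)\le 2\,\big[(n+1)(2\log W+3)\big]^{h-1}. \tag{1}$$

Every threshold function of $n$ bits has integer weights of absolute value at most $(n+1)^{(n+1)/2}$ [13]. For arbitrary real weights, eq. 1 therefore gives $R(f)\le O(n^2\log n)^{h-1}$. The proof rests on a way of slicing a single unit.

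**Lemma 1.** For a unit as in Theorem 1 there are affine functions $\Phi_1,\dots,\Phi_B$, with $B\le(n+1)(2\log W+3)$, such that:

- $\Phi_1<\Phi_2<\dots<\Phi_B$ everywhere on the cube;
- every vertex is a zero of exactly one $\Phi_j$;
- the unit has the same state at all vertices where a given $\Phi_j$ vanishes.

*Proof.* For a constant unit take $\Phi_1=0$. Otherwise, after complementing some inputs, the unit fires when $u(x)=\sum_i w_ix_i-\theta\ge0$, with integers $0\le w_i\le W$ and $1\le\theta\le nW$. Regard $-\theta$ as the coefficient of $x_0=1$, and put $P=\lfloor\log W\rfloor+1$.

Let $u_p^-$ and $u_p^+$ be obtained by rounding all coefficients of $u$ down and up, respectively, to multiples of $2^p$. On the cube,

$$u_P^-\le\dots\le u_0^-=u=u_0^+\le\dots\le u_P^+ .$$

The first function is a negative constant, and the last is greater than $-n2^P$.

We pass from $u^-_{p+1}$ to $u^-_p$, and from $u^+_p$ to $u^+_{p+1}$, by raising at most $n+1$ coefficients by $2^p$, one at a time. At the end we add $2^Px_0$ another $n$ times. This gives a sequence $\ell_0\le\ell_1\le\dots\le\ell_B$ which contains $u$, with $\ell_0<0<\ell_B$ and $B\le2(n+1)P+n$. Each step has the form

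$$\ell_j=\ell_{j-1}+2^{p(j)}x_{i(j)},$$

and all coefficients of $\ell_{j-1}$ and $\ell_j$ are multiples of $2^{p(j)}$.

For a vertex $x$, let $j$ be the first index with $\ell_j(x)\ge0$. Divisibility forces $\ell_j(x)=0$ and $x_{i(j)}=1$. Moreover $j$ determines the state of the unit, since $u$ occurs in the sequence. Now define

$$\Phi_j=\ell_j+\frac jB\,(1-x_{i(j)}). \tag{2}$$

This function vanishes at every vertex whose index is $j$. On the whole cube,

$$\Phi_j-\Phi_{j-1}=2^{p(j)}x_{i(j)}+\frac jB(1-x_{i(j)})-\frac{j-1}B(1-x_{i(j-1)})\ge\frac1B .$$

The sequence is thus strictly increasing, so no vertex is a zero of a second $\Phi_j$. ∎

*Proof of Theorem 1.* Apply Lemma 1 to the first $h-1$ units, obtaining sequences $\Phi^1,\dots,\Phi^{h-1}$. For each tuple $J=(j_1,\dots,j_{h-1})$ put

$$\Psi_J=\Phi^1_{j_1}+\eta\,\Phi^2_{j_2}+\dots+\eta^{h-2}\,\Phi^{h-1}_{j_{h-1}} .$$

For small $\eta>0$ these functions increase strictly, on the whole cube, in the lexicographic order of $J$. Each vertex is a zero of exactly one $\Psi_J$, and this $J$ determines the states of the first $h-1$ units.

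Write the last unit as the sign of an affine function $v$ that vanishes at no vertex, scaled so that $|v|<1$ on the cube. Replace each $\Psi_J$ by the pair

$$\Psi_J+\eta' v,\qquad \Psi_J+\eta' . \tag{3}$$

For small $\eta'>0$ the resulting sequence is still strictly increasing, and none of its members vanishes at a vertex. Their zero sets therefore form a regular partition.

At a vertex where $\Psi_J=0$, the first positive member of the sequence is the first function in eq. 3 if $v>0$, and the second if $v<0$. The cell of a vertex thus determines all $h$ states, and with them $f$. ∎

## 3 A particular task

Let $n\ge2h$ and take $h$ disjoint blocks of $m=2\lfloor n/2h\rfloor$ inputs each. Any remaining inputs are ignored. Let $s_l(x)$ be the number of ones in block $l$, minus $m/2$. The task $f_{h,m}$ has target $+1$ exactly when $s_l(x)>0$ for all $l$. Sequential learning can perform it with $h$ units: the $l$th excludes the remaining patterns with $s_l\le0$, all of which have target $-1$.

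**Theorem 2. There is an absolute constant $n_0$ such that, for all $n\ge n_0$ and $2\le h\le n/2$,**

$$R(f_{h,m})\ge\left(\frac{n}{(h\log n)^{10}}\right)^{h-1}. \tag{4}$$

The planes may have any real weights, so they need not respect the symmetry of the blocks. Call a regular partition a *chain* if every cell is bounded by at most two planes. We treat chains here and the general case in Section 4.

The idea is that a cell containing too many points of a random grid admits many disjoint moves that barely change the position of a pattern between its two planes. Adding these moves leads to a pattern of the wrong target in the same cell.

**Lemma 2.** Let $h\ge2$ and $L\ge1$ be integers, and let $m$ be any even integer with $m\ge192h^2L(\log L+2)$. If a chain of $t$ planes realizes $f_{h,m}$, then

$$t+1>\frac{L^{h-1}}{8\,(h+17\ln 8L)} . \tag{5}$$

*Proof.* Suppose that eq. 5 fails.

*Form of the cells.* Every cell can be written as $\{\alpha>0,\ \beta>0\}$, with $\alpha,\beta$ affine and

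$$d=\alpha+\beta>0\quad\text{on the whole cube.} \tag{6}$$

If the cell has a single bounding plane, take for $\beta$ a large constant. If it has two, they do not meet in the cube, so $\max(\alpha,\beta)>0$ everywhere. By the minimax theorem some convex combination of $\alpha$ and $\beta$ is positive everywhere. Both of its coefficients are nonzero, because both planes meet the cube, and we absorb them into $\alpha$ and $\beta$.

When we discuss a vertex $x$, the functions $\alpha,\beta,d$ are those of its cell. We let $g$ be one of $\alpha,\beta$ that is smallest at $x$, so that $0<g(x)\le d(x)/2$.

The *loss* of input $i$ at $x$ is the amount by which $d$ decreases when that input is flipped, or zero if $d$ does not decrease. Flipping all inputs of positive loss leaves $d$ positive, by eq. 6. Hence

$$\text{the losses at }x\text{ add up to less than }d(x). \tag{7}$$

*A random grid.* Choose uniformly a vertex with all $s_l=0$. In each block choose uniformly an ordered list of $L$ distinct inputs equal to zero. For $z\in\{1,\dots,L\}^h$, let $x(z)$ be obtained by switching on the first $z_l$ inputs of the $l$th list, for every $l$. Then $s(x(z))=z$, so all $L^h$ grid points have target $+1$.

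Choose $z$ uniformly as well, and put $x=x(z)$. By symmetry, given $x$, the first $z_l$ entries of the $l$th list are a uniform ordered sample of the ones of $x$ in that block. Its other entries are a uniform ordered sample of the zeros, and all these samples are independent. In particular, given $x$, each input lies in a list with probability at most $4L/m$.

Call a grid point $x$ *steady* if $d(y)\ge d(x)/2$ for all grid points $y$. By eq. 7 and Markov's inequality, the random point fails to be steady with probability at most $8L/m\le1/4$.

*Partners.* A *partner* of a grid point $x$ is a grid point $y\ne x$ such that

$$\sum_l s_l(y)\le\sum_l s_l(x),\qquad -\frac{g(x)}{2L}\le g(y)-g(x)\le\frac{d(x)}{8L}. \tag{8}$$

Fix a grid, a cell and one of the two choices of $g$. We count the corresponding steady points without a partner. Let $D$ be the minimum of $d$ over the grid. The points in question satisfy $D\le d(x)\le2D$, and so $0<g(x)\le D$.

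Consider first those with $g(x)\le D/8L$. If two of them have the same value of $\sum_l s_l$, the one with smaller $g$ has the other as a partner. At most $hL$ of them therefore have no partner.

Divide the remaining range $(D/8L,\,D]$ into at most $17L\ln8L$ intervals whose endpoints have ratio at most $1+1/8L$. Among the points whose value of $g$ lies in one interval, a point minimizing $\sum_l s_l$ is a partner of all the others.

Each cell thus contains at most $2L(h+17\ln 8L)$ steady points without a partner. Since eq. 5 fails, the whole grid contains at most $L^h/4$ such points. The random point consequently has a partner with probability at least $1/2$. Fix a vertex $x$ for which this holds conditionally on $x$.

*Many disjoint moves.* For a partner $y$, let $\zeta=s(y)-s(x)\ne0$, and let $r$ be the power of two with $r/2<\max_l|\zeta_l|\le r$. Then $r<2L$, and there are at most $\log L+2$ possible values of $r$. Since $\sum_l\zeta_l\le0$, some coordinate satisfies $\zeta_l<-r/2h$. We may therefore fix $r$ and $l$ so that a partner with these parameters exists with probability at least

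$$\pi=\frac1{2h(\log L+2)} .$$

This event depends only on the entries of each list within $r$ steps of $x$. These consist of at most $r$ ones and $r$ zeros per block. Every block of $x$ has at least $m/4$ ones and $m/4$ zeros. By cutting random orderings of them into segments, we obtain $\lfloor m/4r\rfloor\ge m/8r$ disjoint samples of these entries, each with the correct distribution.

Taking expectations, there are at least $\pi m/8r\ge12hL/r$ disjoint sets of inputs, which we call *moves*, with the following property. Flipping any one of them in $x$ gives a vertex $y$ that satisfies eq. 8 and lowers $s_l$ by more than $r/2h$.

Put $K=\lceil2hL/r\rceil\le3hL/r$. There are at least $4K$ moves. By eq. 7, the $K$ moves of smallest total loss together lose at most $d(x)/4$.

Apply these moves one after another until $s_l\le0$, and call the resulting vertex $x'$. They suffice, because $s_l(x)\le L$. At most $L$ of them are used, because each lowers $s_l$ by at least one. Since the moves are disjoint and $g,d$ are affine,

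$$\frac{g(x)}2\le g(x')\le\frac{d(x)}2+\frac{d(x)}8,\qquad d(x')\ge\frac34\,d(x).$$

Both $g$ and $d-g$ are positive at $x'$, so $x'$ lies in the cell of $x$. But $x'$ has target $-1$, a contradiction. ∎

## 4 Reduction to a chain

A cell of a general regular partition may be bounded by very many planes, and the vertex $x'$ could then lie beyond one of them. We show that all such branching disappears on a large random face of the cube.

Throughout this section $\lambda$ is a sufficiently large integer, $k=\lambda^3$ and $\delta=1/24$. For an affine function $F$, order the inputs by decreasing absolute value of their coefficients. The *head* of $F$ consists of the first $2k$ inputs, or of all inputs if there are fewer. Let $\tau(F)$ be the sum of the absolute values of all coefficients after the first $k$. Every coefficient outside the head is then at most $\tau(F)/k$ in absolute value.

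The side $\{F>0\}$ is called *active* at a vertex $y$ if $F(y)>-\delta\,\tau(F)$.

**Lemma 3.** Three pairwise disjoint sides are all active at a uniformly random vertex with probability at most $3\cdot2^{-10\lambda}$.

*Proof.* Let the sides be $\{F_j>0\}$, with coefficient vectors $a^j$, for $j=1,2,3$. Put

$$\gamma=\frac1{2000\lambda},\qquad q=\lceil\gamma^{-1}\ln(4/\gamma)\rceil .$$

We build a set $T$ of inputs, initially empty, and write $N_j=\sum_{i\notin T}|a^j_i|$. Suppose some $j$ has been charged fewer than $10\lambda q$ times and has an input $i\notin T$ with $|a_i^j|>\gamma N_j$. Then add $i$ to $T$ and charge $j$. Repeat as long as possible.

At the end $|T|\le30\lambda q\le k$, so that $\tau(F_j)\le N_j$. For the random vertex $y$, let $c$ agree with $y$ on $T$ and equal $1/2$ elsewhere. We claim that for each $j$, except with probability $2^{-10\lambda}$,

$$\text{side }j\text{ active at }y\quad\Longrightarrow\quad F_j(c)>-2\delta N_j. \tag{9}$$

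If $j$ was charged fewer than $10\lambda q$ times, all its coefficients outside $T$ are at most $\gamma N_j$ in absolute value. By Hoeffding's inequality, $F_j(y)-F_j(c)>\delta N_j$ has probability at most $e^{-2\delta^2/\gamma}\le2^{-10\lambda}$. This gives eq. 9.

Otherwise, note that each charge to $j$ multiplied the current $N_j$ by at most $1-\gamma$, and $(1-\gamma)^q\le\gamma/4$. Take every $q$th input charged to $j$, starting with the first. We obtain $10\lambda$ coefficients, each more than four times the next in absolute value. The last exceeds four times the final $N_j$.

Distinct assignments to these inputs give values of $F_j$ more than $2N_j$ apart. Hence $|F_j(y)|\le N_j$ has probability at most $2^{-10\lambda}$. Outside this event an active side has $F_j(y)>N_j$, and so $F_j(c)>0$. This proves the claim.

It remains to show that $F_j(c)>-2\delta N_j$ cannot hold for all three $j$. Suppose it does. The maximum of $F_j$ on the face with centre $c$ is $F_j(c)+N_j/2$, so all three sides meet that face. No $N_j$ is zero, since the corresponding side would contain the whole face. Scale the functions so that every $N_j=1$, and restrict the vectors $a^j$ to the inputs outside $T$.

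As the first two sides are disjoint, the minimax theorem gives $\mu\in[0,1]$ with $\mu F_1+(1-\mu)F_2\le0$ on the face. Taking the maximum over the face, we find

$$\|\mu a^1+(1-\mu)a^2\|_1<4\delta .$$

It follows that $|2\mu-1|<4\delta$, and then that $\|a^1+a^2\|_1<16\delta$. The same holds for the other two pairs. But

$$2a^1=(a^1+a^2)+(a^1+a^3)-(a^2+a^3),$$

which gives $2<48\delta=2$, a contradiction. ∎

**Lemma 4.** Consider a regular partition with $t<2^\lambda$ planes. Choose a set $I$ by including each input independently with probability $\varepsilon=1/(300\lambda^4)$. Fix the inputs outside $I$ to the values of an independent uniform vertex $y$. With probability at least $3/4$, the partition induced on the resulting face is a chain.

*Proof.* Call $y$ *bad* if some three pairwise disjoint sides are active at $y$. By Lemma 3 this has probability at most $24\cdot2^{-7\lambda}$.

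Root the tree of cells anywhere. At every cell with children, call one child with the largest subtree *heavy*. The sides formed by the subtrees of the other children are called *light*.

Along a nested sequence of light sides, the number of cells at least halves at each step. The light sides therefore fall into at most $\lambda$ families of pairwise disjoint sides, according to their depth of nesting. Unless $y$ is bad, at most two sides of each family are active. The expected number of active light sides is thus at most $3\lambda$.

Besides a bad $y$, we exclude three events.

(a) For some plane $F$, the absolute values of the coefficients in $I$ but outside the head add up to more than $\delta\tau(F)$.

Each term is at most $\tau(F)/k$, and the mean of the sum is at most $\varepsilon\tau(F)$. By Chernoff's bound, (a) has probability at most $t\,2^{-\delta k}$.

If (a) does not occur, we can use the following observation. A side that meets the face contains one of its vertices $y'$. That side is active at $y$ as soon as $y$ agrees with $y'$ on the part of its head that lies in $I$.

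(b) Event (a) does not occur, and some light side that meets the face has a head which meets $I$.

Condition on $I$ and on the face. If such a side has $e$ head inputs in $I$, the observation shows that it is active at $y$ with probability at least $2^{-e}$. Write $e_H$ for the number of head inputs of a side $H$ in $I$. Since $y$ and $I$ are independent,

$$\Pr(\mathrm b)\le \mathbb E\sum_{H\text{ light, active at }y}2^{e_H}\,\mathbf 1[e_H>0]\le3\lambda\big[(1+\varepsilon)^{2k}-(1-\varepsilon)^{2k}\big]\le18\lambda k\varepsilon .$$

(c) Some light side active at $y$ hangs from a cell for which $I$ meets the head of the plane leading to the parent, or of the plane leading to the heavy child.

By independence again, this has probability at most $3\lambda\cdot4k\varepsilon$.

Since $30\lambda k\varepsilon=1/10$, the excluded events have total probability below $1/4$ for large $\lambda$. Suppose none of them occurs, and suppose some cell of the face is bounded by three planes.

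The three sides facing away from that cell are pairwise disjoint on the face. They are also pairwise disjoint in the cube. Indeed, for any two of the planes, one of the four intersections of sides is empty in the cube, and the other three already meet the face.

In each of these sides choose a cell that meets the face. The path between two of these cells avoids the third side, so their median in the tree is a fourth cell. Three different sides facing away from the median therefore meet the face.

At most one of these three leads to the parent of the median, and at most one to its heavy child. At least one is therefore light. As (b) does not occur, each light one has a head disjoint from $I$, and is active at $y$ by the observation. As (c) does not occur, the others also have heads disjoint from $I$, and are active at $y$. Hence $y$ is bad, a contradiction. ∎

*Proof of Theorem 2.* Put $\Lambda=h\log n$, and let a regular partition with $t$ planes realize $f_{h,m}$. We may assume that $n\ge\Lambda^{10}$ and $t<n^h$, since otherwise eq. 4 is immediate. Fix the ignored inputs and apply Lemma 4 with $\lambda=\lceil\Lambda\rceil$. All implied constants below are absolute.

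We have $m\ge n/2h$ and $\varepsilon=\Omega(\Lambda^{-4})$, so $\varepsilon^2m=\Omega(\Lambda)$. By Hoeffding's inequality, the following holds in every block with probability $1-O(he^{-\Omega(\Lambda)})=1-o(1)$. At least $\varepsilon m/2$ inputs are free, and the numbers of fixed ones and fixed zeros differ by at most $\varepsilon m/4$. Choose a face with these properties on which the partition is a chain.

In each block at most $m/2-\varepsilon m/8$ inputs are fixed to either value. By fixing further inputs we can leave exactly $m'=2\lfloor\varepsilon m/8\rfloor$ free, with equally many fixed ones and zeros. On this smaller face the task is $f_{h,m'}$. The partition is still a chain, because its planes are a subfamily of a chain.

Apply Lemma 2 with

$$L=\left\lfloor \frac{m'}{400h^2\log n}\right\rfloor=\Omega\!\left(\frac n{\Lambda^7}\right).$$

The denominator in eq. 5 is $O(\Lambda)$. For large $n$ we obtain

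$$t+1\ge\big(\Omega(n/\Lambda^8)\big)^{h-1}\ge2\,(n/\Lambda^{10})^{h-1}.$$

Since $n/\Lambda^{10}\ge1$, eq. 4 follows. ∎

To sum up, a sequential network with a fixed number $h$ of hidden units can always be turned into a regular partition of polynomial size. When its input weights are integers of polynomial size, the worst case cost is $n^{h-1}$ up to powers of $\log n$. Each sequential unit after the first can thus save a factor of about $n$, and no more. We have not determined the exact exponent for unrestricted weights, where Theorems 1 and 2 place it between $h-1$ and $2(h-1)$.

## References

[1] M. Marchand, M. Golea, P. Ruján, *Europhys. Lett.* **11**, 487–492 (1990).

[2] P. Ruján, M. Marchand, *Complex Systems* **3**, 229–242 (1989).

[3] M. Anthony, *J. Machine Learning Research* **5**, 189–217 (2004).

[4] G. Turán, F. Vatan, in *Foundations of Computational Mathematics* (Springer, 1997), 414–423.

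[5] A. Chattopadhyay, M. Mahajan, N. Mande, N. Saurabh, *Lower bounds for linear decision lists*, arXiv:1901.05911 (2019).

[6] V. Podolskii, M. Prior, *Alternation depth of threshold decision lists*, Proc. ICALP 2026, LIPIcs **374**, article 148.

[7] N. Linial, A. Shraibman, *Random Structures and Algorithms* **34**, 368–394 (2009). T. Lee, A. Shraibman, R. Špalek, *Proc. 23rd IEEE Conf. on Computational Complexity*, 71–80 (2008).

[8] T. Hofmeister, *A note on the simulation of exponential threshold weights*, Proc. COCOON 1996, 136–141.

[9] K. A. Hansen, V. V. Podolskii, *Proc. 25th IEEE Conf. on Computational Complexity*, 270–279 (2010).

[10] M. Furst, J. B. Saxe, M. Sipser, *Math. Systems Theory* **17**, 13–27 (1984).

[11] R. A. Servedio, *Computational Complexity* **16**, 180–209 (2007).

[12] D. D. Sleator, R. E. Tarjan, *J. Comput. System Sci.* **26**, 362–391 (1983).

[13] S. Muroga, I. Toda, S. Takasu, *J. Franklin Inst.* **271**, 376–418 (1961).
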